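\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\R}{\mathcal R}

\title[Symmetric Divergence Measures of Density Matrices]{GENERALIZED SYMMETRIC DIVERGENCE MEASURES OF DENSITY MATRICES AND SHARP INEQUALITIES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For positive definite matrices $P,Q$ of trace one, consider the two \textit{divergence measures of type s}
\begin{align*}
\V_s(P\|Q)&=[s(s-1)]^{-1}\left[\Tr\left(P^sQ^{1-s}+P^{1-s}Q^s\right)-2\right],\\
\W_s(P\|Q)&=[s(s-1)]^{-1}\left[\Tr\left(\tfrac{P^{1-s}+Q^{1-s}}{2}\right)\left(\tfrac{P+Q}{2}\right)^s-1\right],
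\end{align*}
extended by continuity to $s=0,1$. Taneja compared these measures for probability distributions, that is, for commuting $P$ and $Q$. We remove the commutativity assumption. The best dimension-free constant in $8\W_s\leqslant C(s)\V_s$ is $1$ on $[-1,0]$, $1+s$ on $[0,1]$ and $2^{2-s}$ on $[1,2]$, and no finite constant exists for any other $s$. We find the best constant in the reverse inequality for every $s$ outside $(0,\frac12)$. We also prove that $\W_s$ is nondecreasing for $s\geqslant\frac12$, and that this threshold cannot be lowered. In Taneja's chain of seven measures, the last four inequalities hold for all density matrices, while the first two fail by unbounded factors.
\end{abstract}

\maketitle

\section{Introduction}

Let
\[
\mathcal D_n=\left\{P\in\mathbb C^{n\times n}\;\middle|\;P>0,\ \Tr P=1\right\},\quad n\geqslant2,
\]
denote the positive definite density matrices. The diagonal ones form the set $\Gamma_n$ of positive probability distributions. Throughout, $M=\frac12(P+Q)$. Writing traces in place of sums gives the following symmetric measures.

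\medskip
\noindent\textbf{$\bullet$ Hellinger Discrimination and $d$-Divergence}
\[
h=1-\Tr\sqrt P\sqrt Q,\qquad d=1-\tfrac12\Tr(\sqrt P+\sqrt Q)\sqrt M .
\]
\textbf{$\bullet$ Triangular Discrimination and Symmetric Chi-square Divergence}
\[
\Delta=\Tr(P-Q)^2(P+Q)^{-1},\qquad \Psi=\Tr(P-Q)^2(P^{-1}+Q^{-1}).
\]
\textbf{$\bullet$ J-Divergence}
\[
J=\Tr(P-Q)(\ln P-\ln Q).
\]
\textbf{$\bullet$ Jensen-Shannon and Arithmetic-Geometric Divergences}
\[
I=\tfrac12\Tr(P\ln P+Q\ln Q)-\Tr M\ln M,\qquad
T=\Tr M\left(\ln M-\tfrac{\ln P+\ln Q}{2}\right).
\]
Expanding the last two gives $J=4(I+T)$.

For $P,Q\in\Gamma_n$, Taneja \cite{tan} placed these measures in the families $\V_s$ and $\W_s$. He proved that $\W_s$ increases for $s\geqslant-1$, that
\begin{equation}\label{old}
8\W_s\leqslant2\V_s\quad(s\in\mathbb R),\qquad
\V_s\leqslant8\W_s\quad(\tfrac12\leqslant s\leqslant1),
\end{equation}
and that $8\W_s\leqslant\V_s$ for $s\leqslant-1$ or $s\geqslant2$. These and related comparisons led to the chain
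\begin{equation}\label{chain}
\tfrac14\Delta\leqslant I\leqslant h\leqslant4d\leqslant\tfrac18J\leqslant T\leqslant\tfrac1{16}\Psi .
\end{equation}
Refinements for distributions appear in Taneja \cite{tan2,tan3}, Furuichi and Mitroi \cite{fm}, and Simi\'c, Alzaid and Aydi \cite{saa}.

For matrices, the convexity theorems of Lieb \cite{lieb} and Ando \cite{ando} give the first inequality in (\ref{old}) when $-1\leqslant s\leqslant2$. Hirche and Tomamichel \cite{ht} introduced another quantum $f$-divergence, which inherits every comparison between second derivatives of generating functions. It reproduces $I$ and $J$, so the matrix inequality $I\leqslant\frac18J$ follows from their theory (see also \cite{bht}). Their version of the relative information of type $s$ is at least the trace version for $0<s<1$ \cite{bht}, and at most the trace version for $s>1$ \cite{lhc}. These estimates point in the same direction for $\W_s$ and $\V_s$, so they do not compare the two measures.

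Our main result, Theorem \ref{main}, gives the best bounds on $8\W_s/\V_s$ over density matrices of all sizes. The upper bound is found for every real $s$, and the lower bound for every $s\notin(0,\frac12)$. In particular, (\ref{old}) is both extended and sharpened to
\[
\V_s\leqslant8\W_s\leqslant(1+s)\V_s,\qquad \tfrac12\leqslant s\leqslant1,\quad P,Q\in\mathcal D_n,
\]
with both constants optimal. Theorem \ref{mono} treats monotonicity in $s$. Theorem \ref{two} finds, in four ranges of $s$, all $t$ for which a specified inequality between $8\W_s$ and $\V_t$ holds. Corollary \ref{cor} gives a matrix form of (\ref{chain}).

\section{Generalized Symmetric Divergence Measures of Matrices}

It is convenient to allow arbitrary positive definite $P,Q$, including positive numbers.

\medskip
\noindent\textbf{$\bullet$ Relative Information of Type s} (a quasi-entropy of Petz \cite{petz})
\[
\Phi_s(P\|Q)=[s(s-1)]^{-1}\Tr\left[P^sQ^{1-s}-sP-(1-s)Q\right],
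\]
extended by continuity to $s=0,1$.

\subsection*{2.1. The Two Families}
Put
\[
\V_s=\Phi_s(P\|Q)+\Phi_s(Q\|P),\qquad
\W_s=\tfrac12\left[\Phi_s(M\|P)+\Phi_s(M\|Q)\right].
\]
On $\mathcal D_n$ these include the following cases:
\begin{itemize}
\item[(i)] $\V_{1/2}=8h$, \ $\V_0=\V_1=J$, \ $\V_{-1}=\V_2=\frac12\Psi$;
\item[(ii)] $\W_{-1}=\frac14\Delta$, \ $\W_0=I$, \ $\W_{1/2}=4d$, \ $\W_1=T$, \ $\W_2=\frac1{16}\Psi$.
\end{itemize}
Both families are symmetric, homogeneous of degree one and additive over direct sums. Hence the density matrices $(P\oplus Q)/\Tr(P+Q)$ and $(Q\oplus P)/\Tr(P+Q)$ give the same ratios of measures as $P$ and $Q$. We may therefore ignore normalization in examples.

Let $p_i,q_j$ be the eigenvalues of $P,Q$, with orthonormal eigenvectors $u_i,u_j'$, and let $c_{ij}=|\langle u_i,u'_j\rangle|^2$. Then
\begin{equation}\label{ns}
\Tr f(P)g(Q)=\sum_{i,j}c_{ij}f(p_i)g(q_j).
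\end{equation}
Following Nussbaum and Szko{\l}a \cite{ns}, put $\hat P=(c_{ij}p_i)$ and $\hat Q=(c_{ij}q_j)$, omitting the indices with $c_{ij}=0$. These are probability distributions if $P,Q\in\mathcal D_n$. By (\ref{ns}), $\V_t(P\|Q)=\V_t(\hat P\|\hat Q)$. The analogous identity for $\W_s$ is false in general.

\begin{property}\label{conv}
If $P\ne Q$, then $\Phi_s$, $\V_s$ and $\W_s$ are positive, smooth and strictly convex functions of $s$. Moreover, $\V_t$ is a strictly increasing function of $|2t-1|$.
\end{property}

\begin{proof}
By (\ref{ns}),
\[
\Phi_s(P\|Q)=\sum_{i,j}c_{ij}\int_1^{p_i/q_j}(p_i-q_jx)\,x^{s-2}\,dx .
\]
Every term with $c_{ij}>0$ and $p_i\ne q_j$ is positive, smooth and strictly convex in $s$. Such a term exists because $\sum c_{ij}(p_i-q_j)^2=\Tr(P-Q)^2>0$. Finally, $\V_t=\V_{1-t}$.
\end{proof}

\subsection*{2.2. A Decomposition}
For real $\gamma$ write
\[
N_\gamma=\tfrac12(P^\gamma+Q^\gamma),\qquad E_\gamma=\tfrac12(P^\gamma-Q^\gamma),\qquad H_\gamma=M^\gamma-N_\gamma .
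\]
For $r+s=1$ and $s\ne0,1$, put
\[
v=\Tr E_rE_s=\Tr(M-N_rN_s),\qquad w_s=\Tr M^sH_r .
\]
The definitions give
\begin{equation}\label{vw}
rs\,\V_s=4v,\qquad rs\,\W_s=w_s,
\end{equation}
and
\begin{equation}\label{dec}
v=w_s+\Tr N_rH_s=w_s+w_r-\Tr H_rH_s .
\end{equation}

\section{Auxiliary Trace Inequalities}

We use the following standard facts \cite{bha}. For $0<\kappa<1$, the function $x^\kappa$ is operator monotone and operator concave, $x^{-\kappa}$ is operator decreasing, and $x^{1+\kappa}$ is operator convex. With $d\nu_\kappa(\lambda)=\pi^{-1}\sin(\pi\kappa)\lambda^{\kappa-1}d\lambda$ on $(0,\infty)$,
\begin{equation}\label{int}
x^{\kappa-1}=\int\frac{d\nu_\kappa}{x+\lambda},\quad
x^\kappa=\int\Big(1-\frac{\lambda}{x+\lambda}\Big)d\nu_\kappa,\quad
\kappa x^{\kappa-1}=\int\frac{\lambda\,d\nu_\kappa}{(x+\lambda)^2}.
\end{equation}
For Hermitian $U,D$ with $U\pm D>0$,
\begin{equation}\label{harm}
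2\left[(U+D)^{-1}+(U-D)^{-1}\right]^{-1}=U-DU^{-1}D .
\end{equation}

The first lemma rests on the positivity of even Taylor coefficients of a trace function. Hein\"avaara \cite{hei} obtained positivity of this kind in much greater generality; here a direct expansion suffices.

\begin{lemma}\label{pencil}
Let $0<\kappa<1$, let $A,B>0$, and let $N=\frac12(A+B)$, $E=\frac12(A-B)$. Put
\begin{align*}
\mathsf a&=\tfrac12\Tr E(A^\kappa-B^\kappa),\\
\mathsf b&=\tfrac2{1+\kappa}\Tr\left[\tfrac12(A^{1+\kappa}+B^{1+\kappa})-N^{1+\kappa}\right],\\
\mathsf c&=\Tr E^2\left[\tfrac12(A^{\kappa-1}+B^{\kappa-1})-N^{\kappa-1}\right].
\end{align*}
Then $0\leqslant\mathsf a-\mathsf b\leqslant\mathsf c$.
\end{lemma}

\begin{proof}
Let $R=(N+\lambda)^{-1}$ and $Z=R^{1/2}ER^{1/2}$. Since $N\pm E>0$, we have $\|Z\|<1$. Thus, for $|\tau|\leqslant1$,
\[
(N+\tau E+\lambda)^{-1}=\sum_{k\geqslant0}(-\tau)^kR^{1/2}Z^kR^{1/2}.
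\]
Put $z_j=\int\lambda\Tr Z^{2j}\,d\nu_\kappa\geqslant0$. By (\ref{int}), for $0\leqslant\tau\leqslant1$,
\[
\tfrac12\Tr E\left[(N+\tau E)^\kappa-(N-\tau E)^\kappa\right]=\sum_{j\geqslant1}z_j\tau^{2j-1}.
\]
The left side equals $\mathsf a$ at $\tau=1$, and its integral over $[0,1]$ is $\mathsf b/2$. Hence
\[
\mathsf a-\mathsf b=\sum_{j\geqslant2}\Big(1-\frac1j\Big)z_j\geqslant0 .
\]
Also $R^{1/2}E^2R^{1/2}=Z(N+\lambda)Z\geqslant\lambda Z^2$, so
\[
\mathsf c=\sum_{j\geqslant1}\int\Tr\left[R^{1/2}E^2R^{1/2}Z^{2j}\right]d\nu_\kappa\geqslant\sum_{j\geqslant2}z_j\geqslant\mathsf a-\mathsf b .\qedhere
\]
\end{proof}

In the next lemma, and in Sections 4.1 and 4.2, we fix
\[
0<\alpha<\tfrac12,\qquad\beta=1-\alpha,\qquad\kappa=\alpha/\beta,\qquad N=N_\beta,\qquad H=H_\beta,
\]
and $v=\Tr E_\alpha E_\beta$. Then $1+\kappa=1/\beta$ and $M^\alpha=(N+H)^\kappa$. Operator concavity gives
\begin{equation}\label{ord}
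H\geqslant0,\qquad H_\alpha\geqslant0,\qquad N_\alpha\leqslant N^\kappa .
\end{equation}
Lemma \ref{pencil} with $A=P^\beta$ and $B=Q^\beta$ gives
\begin{equation}\label{sig}
2\beta\Sigma\leqslant v,\qquad\text{where }\Sigma=\Tr\left(M-N^{1+\kappa}\right).
\end{equation}

\begin{lemma}\label{key}
There is a matrix $K\geqslant0$ such that
\begin{itemize}
\item[(i)] $K\leqslant H$;
\item[(ii)] $\Tr N(M^\alpha-N^\kappa)\geqslant\kappa\Tr N_\alpha K$;
\item[(iii)] $\Tr N_\alpha K\geqslant\frac\alpha2v$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $g(x)=x/(x+\lambda)$, and put
\[
G=\tfrac12[g(P)+g(Q)],\qquad D=\tfrac12[g(P)-g(Q)],\qquad K=\int D^2\,d\nu_\beta .
\]
The matrix $1-g(M)=\lambda(M+\lambda)^{-1}$ is the harmonic mean of $1-g(P)$ and $1-g(Q)$. Thus (\ref{harm}) and (\ref{int}) give
\[
N=\int G\,d\nu_\beta,\qquad H=\int D(1-G)^{-1}D\,d\nu_\beta .
\]
We have $0<G<1$, and $DG^{-1}D\leqslant G$ because $G\pm D>0$. For vectors $\xi=\eta+\eta'$, the Cauchy--Schwarz inequality in an eigenbasis of $G$ gives
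\[
\|D\xi\|^2\leqslant\langle D\eta,G^{-1}D\eta\rangle+\langle D\eta',(1-G)^{-1}D\eta'\rangle .
\]
Integrating, we obtain
\begin{equation}\label{par}
\langle\xi,K\xi\rangle\leqslant\langle\eta,N\eta\rangle+\langle\eta',H\eta'\rangle .
\end{equation}
In the terminology of Anderson and Duffin \cite{ad}, $K$ lies below the parallel sum of $N$ and $H$. The choice $\eta=0$ proves (i).

For $\mu>0$ let $R=(N+\mu)^{-1}$ and $S=(N+H+\mu)^{-1}$. Apply (\ref{par}) to $\eta=(R-S)\zeta$ and $\eta'=S\zeta$, with $\zeta$ arbitrary. This gives
\[
RKR\leqslant(R-S)(N+\mu)(R-S)+SHS=R-S .
\]
By (\ref{int}),
\begin{align*}
\Tr N(M^\alpha-N^\kappa)&=\int\mu\Tr N(R-S)\,d\nu_\kappa(\mu)\\
&\geqslant\int\mu\Tr NR^2K\,d\nu_\kappa(\mu)=\kappa\Tr N^\kappa K .
\end{align*}
Now (\ref{ord}) proves (ii).

By cyclicity of the trace, both sides of (iii) are built from traces of the form (\ref{ns}). Each side is therefore the $c_{ij}$-weighted sum of its values at the scalar pairs $(p_i,q_j)$. By homogeneity, symmetry and continuity, it suffices to treat $P=e^y$, $Q=e^{-y}$ with $y>0$. From (\ref{int}),
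\[
\int g(x)^2d\nu_\beta=\alpha x^\beta,\qquad
\int g(e^y)g(e^{-y})\,d\nu_\beta=\frac{\sinh\alpha y}{\sinh y}.
\]
Hence $2K=\alpha\cosh\beta y-\sinh\alpha y/\sinh y$. Also $N_\alpha=\cosh\alpha y$ and $v=\sinh\alpha y\sinh\beta y$. Therefore
\[
N_\alpha K-\frac\alpha2v=\frac\alpha2\cosh(\beta-\alpha)y-\frac{\sinh2\alpha y}{4\sinh y}\geqslant0,
\]
since $\sinh2\alpha y\leqslant2\alpha\sinh y$ for $2\alpha<1$.
\end{proof}

The last lemma is a weighted consequence of the Golden--Thompson inequality $\Tr e^{X+Y}\leqslant\Tr e^Xe^Y$ for Hermitian $X,Y$. Its unweighted case is the argument used by Audenaert \cite{aud} for completely monotone functions.

\begin{lemma}\label{gt}
Let $A,B>0$, and let $a_1\leqslant\dots\leqslant a_n$ be the eigenvalues of $A$, with orthonormal eigenvectors $u_i$. If $f\geqslant0$ is nonincreasing, then
\[
\Tr f(A)(A+B)^{-1}\leqslant\sum_if(a_i)\langle u_i,(a_i+B)^{-1}u_i\rangle .
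\]
\end{lemma}

\begin{proof}
Put $\varepsilon_i=\langle u_i,[(a_i+B)^{-1}-(A+B)^{-1}]u_i\rangle$. Integrating $\Tr e^{-\tau(A+B)}\leqslant\Tr e^{-\tau A}e^{-\tau B}$ over $\tau>0$ gives $\sum_i\varepsilon_i\geqslant0$.

Fix $k$. Let $A'$ have the same eigenvectors as $A$ and eigenvalues $\min\{a_i,a_k\}$, and define $\varepsilon_i'$ from $A'$ in the same way. Since $A'\leqslant A$, we have $\varepsilon_i\geqslant\varepsilon_i'$ for $i\leqslant k$. Since $A'\leqslant a_k$, we have $\varepsilon_i'\leqslant0$ for $i>k$. Consequently
\[
\sum_{i\leqslant k}\varepsilon_i\geqslant\sum_{i\leqslant k}\varepsilon_i'\geqslant\sum_{i\leqslant n}\varepsilon_i'\geqslant0 .
\]
Summation by parts now gives $\sum_if(a_i)\varepsilon_i\geqslant0$.
\end{proof}

\section{Bounds on Generalized Divergence Measures}

In this section $P$ and $Q$ are arbitrary positive definite matrices. The values $s=-1,0,\frac12,1,2,3$ are always covered by continuity in $s$.

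\subsection*{4.1. Monotonicity of the AG and JS Divergence of Type s}

\begin{theorem}\label{mono}
The measure $\W_s$ is nondecreasing in $s$ on $[\frac12,\infty)$. For $\frac12\leqslant s\leqslant1$ we have $\W_{1-s}\leqslant\W_s$ and $\V_s\leqslant8\W_s$.
\end{theorem}

\begin{proof}
Let $\psi(\tau)=\Tr H(N+\tau H)^\kappa$. Since $H\geqslant0$ and $x^\kappa$ is operator concave, $\psi$ is concave on $[0,1]$. Its integral over $[0,1]$ is $\beta\Sigma$, and $\psi(1)=w_\alpha$. By (\ref{ord}) and (\ref{dec}),
\[
\psi(0)\geqslant\Tr HN_\alpha=v-w_\beta .
\]
Concavity and (\ref{sig}) now give
\[
v-w_\beta+w_\alpha\leqslant\psi(0)+\psi(1)\leqslant2\beta\Sigma\leqslant v .
\]
Thus $w_\alpha\leqslant w_\beta$, that is, $\W_{1-\beta}\leqslant\W_\beta$. Letting $\beta\downarrow\frac12$ shows that the derivative of $\W_s$ at $s=\frac12$ is nonnegative. The monotonicity follows from Property \ref{conv}.

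Finally, $\Tr H_\alpha H_\beta\geqslant0$, so (\ref{dec}) gives $v\leqslant w_\alpha+w_\beta\leqslant2w_\beta$. By (\ref{vw}), this is $\V_\beta\leqslant8\W_\beta$.
\end{proof}

\subsection*{4.2. Upper Bound for $0\leqslant s\leqslant1$}

\begin{theorem}\label{mid}
For $0\leqslant s\leqslant1$ we have $8\W_s\leqslant(1+s)\V_s$.
\end{theorem}

\begin{proof}
By (\ref{vw}), we must show that $w_s\leqslant\frac12(1+s)v$ for $s=\beta$ and $s=\alpha$. From (\ref{dec}) and Lemma \ref{key}(i), (iii),
\[
w_\beta=v-\Tr N_\alpha H\leqslant v-\frac\alpha2v=\frac{1+\beta}2v .
\]
From (\ref{sig}) and Lemma \ref{key}(ii), (iii),
\[
w_\alpha=\Sigma-\Tr N(M^\alpha-N^\kappa)\leqslant\frac v{2\beta}-\frac{\alpha^2v}{2\beta}=\frac{1+\alpha}2v .\qedhere
\]
\end{proof}

\subsection*{4.3. Upper Bound for $-1\leqslant s\leqslant0$}

\begin{theorem}\label{neg}
For $-1\leqslant s\leqslant0$ we have $8\W_s\leqslant\V_s$.
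\end{theorem}

\begin{proof}
Let $-1<s<0$, $r=1-s$ and $\gamma=r/2$. We apply Lemma \ref{pencil} with $A=P^\gamma$, $B=Q^\gamma$ and $\kappa=1/\gamma-1\in(0,1)$. Here $N=N_\gamma$ and $E=E_\gamma$, and
\[
\kappa-1=s/\gamma,\qquad N_r=N^2+E^2,\qquad\mathsf b=r\Tr(M-N^{1+\kappa}).
\]
Since $M^\gamma\geqslant N$ and $-1<s/\gamma<0$, we have $M^s\leqslant N^{\kappa-1}$. Also $N_r\geqslant M^r$ by operator convexity. Hence
\[
-w_s=\Tr M^s(N_r-M^r)\leqslant\Tr N^{\kappa-1}(N^2+E^2-M^r).
\]
The inequality $\Phi_r(M\|N^{1+\kappa})\geqslant0$ reads $\Tr N^{\kappa-1}M^r\geqslant\Tr(rM+sN^{1+\kappa})$. Therefore
\begin{equation}\label{n1}
-w_s\leqslant\Tr N^{\kappa-1}E^2-\mathsf b .
\end{equation}
On the other hand, expanding the products gives
\begin{align*}
-\tfrac12v&=-\tfrac18\Tr(A^2-B^2)(A^{\kappa-1}-B^{\kappa-1})\\
&=\tfrac18\Tr\left[(A-B)^2(A^{\kappa-1}+B^{\kappa-1})-2(A-B)(A^\kappa-B^\kappa)\right]\\
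&=\Tr N^{\kappa-1}E^2+\mathsf c-\mathsf a .
\end{align*}
Lemma \ref{pencil} and (\ref{n1}) yield $-w_s\leqslant-\frac12v$. Since $rs<0$, the claim follows from (\ref{vw}).
\end{proof}

\subsection*{4.4. Bounds for $1\leqslant s\leqslant3$}
In this range one side of the comparison reduces to distributions.

\begin{theorem}\label{trans}
We have
\[
\W_s(P\|Q)\begin{cases}\leqslant\W_s(\hat P\|\hat Q),&1\leqslant s\leqslant2,\\
\geqslant\W_s(\hat P\|\hat Q),&2\leqslant s\leqslant3.\end{cases}
\]
\end{theorem}

\begin{proof}
For $s>1$ consider the linear functional
\[
\Lambda(f)=\sum_{i,j}c_{ij}\,p_i^{1-s}f\Big(\frac{p_i+q_j}2\Big)-\Tr P^{1-s}f(M).
\]
By cyclicity and (\ref{ns}), it vanishes on polynomials of degree at most two. Lemma \ref{gt}, with $A=P/2$, $B=Q/2+\lambda$ and weight $x^{1-s}$, gives $\Lambda\big((x+\lambda)^{-1}\big)\geqslant0$. By (\ref{int}),
\[
x^s=\begin{cases}\displaystyle\int\Big(x-\lambda+\frac{\lambda^2}{x+\lambda}\Big)d\nu_{s-1},&1<s<2,\\[3mm]
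\displaystyle\int\Big(x^2-\lambda x+\lambda^2-\frac{\lambda^3}{x+\lambda}\Big)d\nu_{s-2},&2<s<3.\end{cases}
\]
Thus $\Lambda(x^s)\geqslant0$ in the first case and $\Lambda(x^s)\leqslant0$ in the second. Adding the same inequality with $P$ and $Q$ interchanged completes the proof.
\end{proof}

For distributions we compare second derivatives, as in \cite[Section 5]{tan}.

\begin{lemma}\label{scal}
Consider positive numbers $P,Q$.
\begin{itemize}
\item[(i)] If $1\leqslant s\leqslant2$, then $8\W_s\leqslant2^{2-s}\V_s$. If $s\geqslant2$, the reverse inequality holds.
\item[(ii)] If $1\leqslant s\leqslant2$, then $8\W_s\leqslant\V_t$ for all $P,Q$ if and only if $(2t-1)^2\geqslant s^2+3s-1$.
\item[(iii)] If $s\geqslant2$, then $8\W_s\geqslant\V_t$ for all $P,Q$ if and only if $(2t-1)^2\leqslant s^2+3s-1$.
\end{itemize}
\end{lemma}

\begin{proof}
We may take $P=1+x$ and $Q=1-x$, where $x=\tanh y$ and $y\geqslant0$. As functions of $x$, both $8\W_s$ and $\V_t$ vanish at $0$ together with their first derivatives. Their second derivatives are $8\cosh((s+1)y)\cosh^{s+1}y$ and $8\cosh((2t-1)y)\cosh^3y$. It therefore suffices to study the quotient
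\[
\rho(y)=\frac{\cosh((s+1)y)\,\cosh^{s-2}y}{\cosh((2t-1)y)}.
\]
For $t=s$ and $z=e^{-2y}\leqslant1$,
\[
\rho=2^{2-s}(1+z)^{s-2}\,\frac{1+z^{s+1}}{1+z^{2s-1}}.
\]
The last two factors are at most $1$ for $s\leqslant2$ and at least $1$ for $s\geqslant2$. This proves (i).

The conditions in (ii) and (iii) are necessary because
\[
\ln\rho=\tfrac12\left[s^2+3s-1-(2t-1)^2\right]y^2+O(y^4).
\]
For sufficiency we may assume $(2t-1)^2=s^2+3s-1=:\theta$, so that $\theta\geqslant3$ and $(s+1)^2-\theta=2-s$. The function $\ell(z)=\ln\cosh\sqrt z$ is concave and $\ell(0)=0$. For $y>0$ and $s\ne2$, let $\sigma$ be the slope of its chord between $\theta y^2$ and $(s+1)^2y^2$. Then
\[
\ln\rho=(2-s)\left[\sigma y^2-\ell(y^2)\right],
\]
and the bracket is nonpositive by concavity. For $s=2$ we have $\rho=1$.
\end{proof}

\section{Relations Among Generalized Divergence Measures}

For $P\ne Q$ write $\R_s=8\W_s/\V_s$.

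\subsection*{5.1. Extremal Pairs}

\begin{example}\label{e1}
Let $0<b<1$ and $P,Q=\left(\begin{smallmatrix}1&\pm\delta\\ \pm\delta&b\end{smallmatrix}\right)$, with $\delta\to0$. Both matrices have eigenvalues $1+O(\delta^2)$ and $b+O(\delta^2)$. Their eigenvectors are those of $M$ rotated by $\pm\varphi$, where $\varphi\sim\delta/(1-b)$. By (\ref{ns}),
\[
\W_s(P\|Q)\sim\varphi^2\,\V_s(1\|b),\qquad\V_t(P\|Q)\sim8\varphi^2\,\V_t(1\|b).
\]
These are the familiar local metrics of quasi-entropies \cite{lr}. In particular, $\R_s\to1$ for every $s$.

If $s<s'\leqslant\frac12$, Property \ref{conv} gives $\W_s>\W_{s'}$ for small $\delta$. Hence the threshold $\frac12$ in Theorem \ref{mono} cannot be lowered. Furthermore, as $b\to0$,
\[
\V_{1/2}(1\|b)\to4,\qquad\V_0(1\|b)\sim\ln(1/b),\qquad\V_{-1}(1\|b)\sim1/(2b).
\]
Thus $\Delta/I$ and $I/h$ are unbounded already on $\mathcal D_2$.
\end{example}

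\begin{example}\label{e2}
For $0<s<1$ the measures extend continuously to positive semidefinite matrices. Take rank-one projections $P,Q$ on $\mathbb C^2$ such that $M$ has eigenvalues $1-\varepsilon$ and $\varepsilon$. Then $N_r=N_s=M$, and (\ref{vw}) gives
\[
\R_s=\frac{2w_s}v=\frac{1-(1-\varepsilon)^{1+s}-\varepsilon^{1+s}}{\varepsilon(1-\varepsilon)}\longrightarrow1+s\qquad(\varepsilon\to0).
\]
\end{example}

\begin{example}\label{e3}
Take the numbers $P=1$ and $Q\to0$. For $s\leqslant0$, $\W_s$ stays bounded and $\V_s\to\infty$, so $\R_s\to0$. For $s\geqslant1$, the unbounded terms give $\R_s\to2^{2-s}$.
\end{example}

\begin{example}\label{e4}
Let $s>1$, $A,B>0$, $C=\frac12(A+B)$, $\eta\ne0$ and $\theta>\langle\eta,B^{-1}\eta\rangle$. Put
\[
P=\begin{pmatrix}A&0\\0&\varepsilon\end{pmatrix},\qquad
Q=\begin{pmatrix}B&\delta\eta\\ \delta\eta^*&\theta\delta^2\end{pmatrix},
\]
and let $f$ be the last basis vector. As $\varepsilon\to0$ with $\delta>0$ fixed, only the terms containing $P^{1-s}$ are unbounded. Thus $\R_s\to4\langle f,M^sf\rangle/\langle f,Q^sf\rangle$, with $M$ evaluated at $\varepsilon=0$.

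Now let $\delta\to0$. One eigenvalue of $Q$ is $O(\delta^2)$ and contributes $O(\delta^{2s})$ to $\langle f,Q^sf\rangle$. The other eigenvalues contribute $\langle Qf,\chi(Q)Qf\rangle$, where $\chi$ is a fixed continuous function equal to $0$ near $0$ and to $x^{s-2}$ near the spectrum of $B$. Since $Qf=\delta(\eta,\theta\delta)$, we get $\langle f,Q^sf\rangle\sim\delta^2\langle\eta,B^{s-2}\eta\rangle$. The same argument applies to $M$, with $C$ and $\eta/2$ in place of $B$ and $\eta$. So
\begin{equation}\label{lim}
\langle\eta,C^{s-2}\eta\rangle\big/\langle\eta,B^{s-2}\eta\rangle
\end{equation}
is a limit of values of $\R_s$.

For numbers $A,B$ with $A/B\to\infty$, (\ref{lim}) tends to $0$ if $1<s<2$ and to $\infty$ if $s>2$. For $s>3$ take
\[
A,B=\begin{pmatrix}1&\mp\tau/2\\ \mp\tau/2&\tau^2\end{pmatrix},\qquad\eta=(0,1),\qquad\tau\to0 .
\]
The numerator of (\ref{lim}) is $\tau^{2s-4}$. The largest eigenvalue of $B$ contributes $(1+o(1))\tau^2/4$ to the denominator. Hence (\ref{lim}) tends to $0$.
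\end{example}

\begin{example}\label{e5}
Let $s<-1$, $r=1-s>2$, $A,B>0$, $\xi\ne0$ and $\zeta=(A^{-1}+B^{-1})\xi$. Put
\[
P=\begin{pmatrix}A&\delta\xi\\ \delta\xi^*&\varepsilon\end{pmatrix},\qquad
Q=\begin{pmatrix}B&-\delta\xi\\ -\delta\xi^*&\varepsilon\end{pmatrix},\qquad\delta=\varepsilon^\theta,
\]
where $\frac12<\theta<\min\{1,-s/2\}$. As $\varepsilon\to0$, we have $\delta^2=o(\varepsilon)$, $\varepsilon=o(\delta)$ and $\varepsilon^s\delta^2\to\infty$.

The smallest eigenvalue of $Q$ is asymptotic to $\varepsilon$, with a unit eigenvector $f=(\delta B^{-1}\xi+o(\delta),1+o(1))$. Hence $Pf=\delta(A\zeta,0)+o(\delta)$. Since $P^{r-2}\to A^{r-2}\oplus0$,
\[
\Tr P^rQ^s=(1+o(1))\,\varepsilon^s\langle Pf,P^{r-2}Pf\rangle+O(1)\sim\varepsilon^s\delta^2\langle\zeta,A^r\zeta\rangle .
\]
Using the last basis vector, which is an eigenvector of $M$, we similarly get $\Tr P^rM^s\sim\varepsilon^s\delta^2\langle\xi,A^{r-2}\xi\rangle$. Interchanging $P$ and $Q$ shows that
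\begin{equation}\label{lim2}
\R_s\longrightarrow\frac{4\langle\xi,(A^{r-2}+B^{r-2})\xi\rangle}{\langle\zeta,(A^r+B^r)\zeta\rangle}.
\end{equation}
Choose $A,B=C\pm X$ and $\zeta=(0,0,1)$, where
\[
C=\diag(1,\tau^2,\tau^4),\qquad
X=\frac12\begin{pmatrix}0&\tau&0\\ \tau&0&\tau^3\\0&\tau^3&0\end{pmatrix}.
\]
Both $A$ and $B$ are positive definite, because $\|C^{-1/2}XC^{-1/2}\|=2^{-1/2}$. By (\ref{harm}),
\[
\xi=\tfrac12(C-XC^{-1}X)\zeta=\tfrac18(-\tau^2,0,3\tau^4).
\]
As $\tau\to0$, we have $A,B\to\diag(1,0,0)$, so the numerator in (\ref{lim2}) is asymptotic to $\tau^4/8$. The denominator is $O(\tau^6)$, because $A\zeta$ and $B\zeta$ are $O(\tau^3)$. Thus $\R_s$ is unbounded.
\end{example}

\subsection*{5.2. Inequalities Among $\W_s$ and $\V_s$}
Let $C(s)$ and $c(s)$ be the supremum and the infimum of $\R_s$ over all $n\geqslant2$ and all distinct $P,Q\in\mathcal D_n$.

\begin{theorem}\label{main}
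For every real $s$,
\[
C(s)=\begin{cases}1,&-1\leqslant s\leqslant0,\\ 1+s,&0\leqslant s\leqslant1,\\ 2^{2-s},&1\leqslant s\leqslant2,\\ \infty,&s<-1\text{ or }s>2.\end{cases}
\]
For every $s\notin(0,\frac12)$,
\[
c(s)=\begin{cases}1,&\frac12\leqslant s\leqslant1,\\ 2^{2-s},&2\leqslant s\leqslant3,\\ 0,&s\leqslant0,\ \ 1<s<2\ \text{ or }\ s>3.\end{cases}
\]
\end{theorem}

\begin{proof}
The bounds for $s\leqslant1$ are Theorems \ref{mono}--\ref{neg}. For $1\leqslant s\leqslant3$, sum Lemma \ref{scal}(i) over the entries of $\hat P,\hat Q$. Then use Theorem \ref{trans} and $\V_s(P\|Q)=\V_s(\hat P\|\hat Q)$.

The values $1$, $1+s$ and $2^{2-s}$ are approached in Examples \ref{e1}, \ref{e2} and \ref{e3}, respectively. The value $0$ is approached in Example \ref{e3} for $s\leqslant0$, and in Example \ref{e4} for $1<s<2$ and $s>3$. Examples \ref{e4} and \ref{e5} give $C(s)=\infty$ for $s>2$ and $s<-1$.
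\end{proof}

\subsection*{5.3. Inequalities Among $\W_s$ and $\V_t$}

\begin{theorem}\label{two}
Let $t$ be real. In each row, for $s$ in the given range, the inequality holds for all $n$ and all $P,Q\in\mathcal D_n$ if and only if the condition holds.
\[
\begin{array}{c|c|c}
\text{range}&\text{inequality}&\text{condition}\\ \hline
-1\leqslant s\leqslant0&8\W_s\leqslant\V_t&|2t-1|\geqslant1-2s\\
\frac12\leqslant s\leqslant1&8\W_s\geqslant\V_t&|2t-1|\leqslant2s-1\\
1\leqslant s\leqslant2&8\W_s\leqslant\V_t&(2t-1)^2\geqslant s^2+3s-1\\
2\leqslant s\leqslant3&8\W_s\geqslant\V_t&(2t-1)^2\leqslant s^2+3s-1
\end{array}
\]
\end{theorem}

\begin{proof}
In the first two rows, sufficiency follows from Theorems \ref{neg} and \ref{mono} together with Property \ref{conv}. Necessity follows from Property \ref{conv} and Example \ref{e1}, where $8\W_s/\V_t\to\V_s(1\|b)/\V_t(1\|b)$. The last two rows follow from Theorem \ref{trans} and Lemma \ref{scal}(ii), (iii).
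\end{proof}

For example, $T\leqslant\frac18\V_t$ holds for all density matrices as soon as $t\geqslant(1+\sqrt3)/2$. The corresponding range in \cite[Section 5.6]{tan}, for distributions, is $t\geqslant2$.

\subsection*{5.4. Inequalities Among the Seven Measures}

\begin{corollary}\label{cor}
For all $P,Q\in\mathcal D_n$,
\begin{equation}\label{new}
\tfrac14\Delta(\hat P\|\hat Q)\leqslant I(\hat P\|\hat Q)\leqslant h\leqslant4d\leqslant\tfrac18J\leqslant T\leqslant\tfrac1{16}\Psi,
\end{equation}
where measures without arguments are evaluated at $(P\|Q)$. Moreover,
\[
I(\hat P\|\hat Q)\leqslant I\leqslant\tfrac18J,\qquad\tfrac14h\leqslant d\leqslant\tfrac38h,
\]
and the constants $\frac14$ and $\frac38$ are the best possible.
\end{corollary}

\begin{proof}
The first two inequalities in (\ref{new}) are those of (\ref{chain}) for $\hat P,\hat Q$, since $h(\hat P\|\hat Q)=h$. Theorem \ref{main} at $s=0,\frac12,1$ gives $I\leqslant\frac18J\leqslant T$ and the sharp bounds on $d$. Property \ref{conv} gives $4d\leqslant\frac12(I+T)=\frac18J$, and Theorem \ref{mono} gives $T\leqslant\frac1{16}\Psi$. Finally, $T\leqslant T(\hat P\|\hat Q)$ by Theorem \ref{trans}. Since $J=4(I+T)$ has the same value on both pairs, $I(\hat P\|\hat Q)\leqslant I$.
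\end{proof}

\begin{remark}
(i) When $P$ and $Q$ commute, (\ref{new}) is exactly (\ref{chain}). In general the hats cannot be removed, even at the cost of a constant factor, by Example \ref{e1}. The bound $d\leqslant\frac38h$ sharpens the bound $d\leqslant\frac12h$ of \cite{tan}.

(ii) The constants in Theorem \ref{main} are optimal over density matrices of all sizes. Better constants may hold for distributions alone. We have not determined $c(s)$ for $0<s<\frac12$, nor the full set of admissible $t$ outside the four cases of Theorem \ref{two}.
\end{remark}

\end{document}
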